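# MINIMIZING INTEGRALS IN CLASSES OF MONOTONE FUNCTIONS WITH PARTIALLY ORDERED RANGE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper studies when an integral

$$J[\theta]=\int F[t,\theta(t)]\,d\mu(t)\tag{1.1}$$

attains its minimum among monotone functions $\theta$ on $R_n$ with values in a compact metrizable space $P$ carrying a closed partial order. It extends the existence theorems of Brunk, Ewing and Utz [3].

In [3], $P$ is an interval and $F(t,v)$ first decreases and then increases in $v$. A minimizing monotone function is obtained for $n\le2$ (Theorem 3.2 of [3]), and for larger $n$ when the singular part of $\mu$ lies on countably many monotone curves (Theorem 3.3 of [3]).

Here $\mu$ is any finite measure, and $F$ need only be measurable, lower semicontinuous in $v$, and bounded below by an integrable function. A *diamond* in $P$ consists of two incomparable elements, a common lower bound and a common upper bound. Our principal result, Theorem 5.1, is this:

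*The minimum exists for all such $\mu$ and $F$ if and only if $n\le 2$ or $P$ contains no diamond.*

For functions with $m$ components, each ranging over a compact interval, the condition reads: $n\le2$ or $m=1$.

For example, let $t^1,\dots,t^n$ be doses of drugs given together, and let $\alpha(t)$ be an observed vector of $m$ responses, each expected to increase with every dose. A fit which resists gross errors is sought by minimizing

$$\int\rho(|\alpha(t)-\theta(t)|)\,d\mu(t),\qquad \rho(z)=\min(z^2,1),\tag{1.2}$$

over monotone $\theta$ with values in a compact box. A best fit exists for one response, and also for two drugs. For three drugs and two responses it need not exist (Theorem 4.2).

We also give a condition on $\mu$ which suffices for every $P$ (Theorem 3.1). For $n\ge3$ we determine the finite $P$ for which existence always holds when monotonicity is required only almost everywhere (Theorem 5.2). For $n\ge 3$ we likewise determine the bounded lower semicontinuous couplings between components which preserve existence under all separable perturbations (Theorem 5.3). Uniqueness and representation are not considered.

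For real $\theta$, later work removed the restriction on $\mu$: see Brunk [2] and Schmid [15] for convex problems, and Landers and Rogge [12] and Kilmer, Kozlowski and Lewicki [10] for approximation from lattices without convexity. We do not regard the real-valued case as new, and Lemma 2.4 adapts the lattice argument of that literature. Vector- and distribution-valued problems are treated in [14] and [1], for quadratic losses and proper scoring rules respectively. To our knowledge, the theorem for arbitrary ranges in the plane, the nonexistence theorems and the three characterizations are new.

Several ideas are borrowed. The intermediate point in Theorem 3.1 comes from [3]. Laczkovich [11] used irrational rotations to obstruct measurable solutions. Our reversible pairs are a form of the invertible pairs of Hell and Rafiey [9], and Theorem 3.4 uses a min-max ordering as in [7]. The finite sets of Theorem 5.2 appear, for a different question, in Fill and Machida [6]. The sign condition in Theorem 5.3 is Harary's balance [8].

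**2. Formulation and preliminary lemmas.** For $s,t\in R_n$ write $s\le t$ if $s^i\le t^i$ for all $i$, and $s<t$ if $s^i<t^i$ for all $i$. Let $\mu$ be a finite complete measure on a $\sigma$-field $\mathscr B$ of subsets of $R_n$.

Let $Q=[0,1]^{\mathbb N}$ have the product topology and the coordinatewise order. A *range* is a nonempty compact set $P\subset Q$. By Nachbin's separation theorem [13], every compact metrizable space with a closed partial order can be so represented. Examples are the finite partially ordered sets and the powers $I^m$ of a nondegenerate closed interval of extended reals. We identify $I^m$ with $[0,1]^m$.

An *integrand* is a function $F:R_n\times P\to(-\infty,\infty]$ with the following properties.

(2.1) $F$ is measurable for the product of $\mathscr B$ and the Borel field of $P$.

(2.2) $F(t,v)$ is lower semicontinuous in $v$.

(2.3) $F(t,v)$ is bounded below by an integrable function of $t$.

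In existence proofs we subtract the lower bound and assume $F\ge0$. We also assume the infimum finite, since otherwise there is nothing to prove.

The functions $F[\alpha(t),v]$ of [3, §2] are integrands, after a change on a null set. Here the one-sided continuity assumed in [3] is understood to hold also at the endpoints of $I$, as the proofs there require. For (2.1), note that when $v\ne\alpha(t)$ the value $F[\alpha(t),v]$ is the supremum of the values at rationals strictly between $v$ and $\alpha(t)$.

A function is *monotone* if $s\le t$ implies $\theta(s)\le\theta(t)$. Let $M$ be the class of measurable monotone functions from $R_n$ to $P$. Let $M_0\supset M$ be the class of measurable functions from $R_n$ to $P$ which are monotone on some set of full measure.

LEMMA 2.1. *If $P$ is a complete lattice in its own order, every member of $M_0$ agrees almost everywhere with a member of $M$.*

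*Proof.* If $\theta$ is monotone on the set $D$ of full measure, take

$$t\mapsto\sup\{\theta(s):s\in D,\ s\le t\}.\tag{2.4}$$

This is monotone and equals $\theta$ on $D$. It is measurable because $\mu$ is complete.

A *chain* is a totally ordered set. A subset of $R_d$ is *thin* if it contains no points $s<t$. The closure of a thin set is thin and meets each line of direction $(1,\dots,1)$ at most once. Hence thin sets have Lebesgue measure zero. The next lemma is a Helly theorem of the kind found in [4].

LEMMA 2.2. *Let $\Gamma\subset R_d$ be a countable union of chains. Every sequence of monotone functions from $R_d$ to $P$ has a subsequence which converges on $\Gamma$, and also outside a countable union of thin sets.*

*Proof.* By diagonalization it suffices to treat functions $\varphi_q$ with values in $[0,1]$. The sum of the coordinates maps a chain order-isomorphically into the line. Helly's theorem therefore gives a subsequence converging on $\Gamma$ and at all rational points.

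For rational $a<b$, consider the set where $\liminf\varphi_q<a<b<\limsup\varphi_q$. If it contained points $s<t$, a rational point $w$ between them would give $b<\lim\varphi_q(w)<a$. So the set is thin.

LEMMA 2.3. *Given measurable $\theta_q:R_n\to P$, there is a measurable $\Theta$ such that, for every $t$, $\Theta(t)$ is a cluster point of $\theta_q(t)$ and*

$$F[t,\Theta(t)]\le\liminf F[t,\theta_q(t)].$$

*Proof.* Identify $[0,\infty]$ with $[0,1]$ and put $y_q(t)=(F[t,\theta_q(t)],\theta_q(t))$. Let $y(t)=(y^0(t),\Theta(t))$ be the lexicographically least cluster point of this sequence in the compact space $[0,1]\times Q$.

Then $y^0=\liminf y_q^0$. For $k\ge1$, $y^k$ is the limit as $\varepsilon\downarrow0$ of the lower limit of $y_q^k$ along those $q$ for which $|y_q^i-y^i|<\varepsilon$ for all $i<k$. By induction each $y^k$ is measurable. The inequality follows from (2.2).

A function $g$ on $[0,1]^m$ is *submodular* if $g(v\vee w)+g(v\wedge w)\le g(v)+g(w)$. For $m=1$ every function is submodular.

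LEMMA 2.4. *Let $\mathscr L$ be a nonempty class of measurable functions into $[0,1]^m$, closed under countable pointwise suprema and infima. Let $0\le F_1\le F_2\le\cdots$ be lower semicontinuous and submodular in $v$, with $F_k[t,\theta(t)]$ measurable for $\theta\in\mathscr L$. Denote the corresponding integrals by $J_k$. If $\inf_{\mathscr L}J_k\le\gamma<\infty$ for all $k$, then some $\Theta\in\mathscr L$ satisfies $J_k[\Theta]\le\gamma$ for all $k$.*

*Proof.* Choose $\varphi_k\in\mathscr L$ with $J_k[\varphi_k]\le\inf_{\mathscr L} J_k+2^{-k}$. For $\psi\in\mathscr L$, submodularity gives

$$J_k[\varphi_k\vee\psi]\le J_k[\psi]+J_k[\varphi_k]-\inf_{\mathscr L}J_k\le J_{k+1}[\psi]+2^{-k}.$$

Iterating, $J_k[\varphi_k\vee\dots\vee\varphi_N]\le\gamma+2^{1-k}$. By Fatou's lemma the same bound holds for $\psi_k=\sup_{l\ge k}\varphi_l$. Thus $J_k[\psi_l]\le\gamma+2^{1-l}$ for $l\ge k$. A second use of Fatou's lemma shows that $\Theta=\inf_l\psi_l$ has the required property.

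**3. Existence theorems.** Let $\pi_i:R_n\to R_{n-1}$ delete the $i$th coordinate. Consider the following condition.

(3.1) For each $i$ there is a countable union $\Gamma_i$ of chains in $R_{n-1}$ such that $\mu[\pi_i^{-1}(G-\Gamma_i)]=0$ for every thin $G\subset R_{n-1}$.

If $n\le2$, every measure satisfies (3.1), since $R_{n-1}$ is itself a chain. So does every Lebesgue–Stieltjes measure whose singular part lies on countably many monotone curves: take for $\Gamma_i$ the projections of these curves. The condition also admits measures excluded from Theorem 3.3 of [3], such as those with a density on the hyperplane $\sum t^i=0$.

THEOREM 3.1. EXISTENCE THEOREM FOR ARBITRARY RANGE. *If $\mu$ satisfies (3.1), in particular if $n\le2$, then for every range and every integrand $J$ attains its infimum in $M$ and its infimum in $M_0$.*

*Proof.* Let $\theta_q$ be a minimizing sequence in $M$. Write $t[i,\xi]$ for the point $t$ with its $i$th coordinate replaced by $\xi$. Apply Lemma 2.2, with $\Gamma=\Gamma_i$, on each hyperplane $t^i=\xi$ with $\xi$ rational, and diagonalize. By (3.1) we obtain a subsequence and a null set $N$ such that, for $t\notin N$, the subsequence converges at all the points $t[i,\xi]$.

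Outside $N$, define $\Theta$ by Lemma 2.3. On $N$, let $\Theta(t)$ be the limit of $\theta_q(t)$ along one fixed free ultrafilter. Then $\Theta$ is measurable, and $J[\Theta]\le\liminf J[\theta_q]$ by Fatou's lemma.

Let $s\le t$, $s\ne t$. If both points lie in $N$, then $\Theta(s)\le\Theta(t)$ because the order is closed. Otherwise choose $i$ and a rational $\xi$ with $s^i<\xi<t^i$. Both $s[i,\xi]$ and $t[i,\xi]$ lie between $s$ and $t$, and the sequence converges at one of them, say $w$. Since $\Theta(s)$ and $\Theta(t)$ are cluster points,

$$\Theta(s)\le\lim\theta_q(w)\le\Theta(t).$$

Thus $\Theta\in M$.

For $M_0$, extend $F$ to the range $Q$ by the value $\infty$. By Lemma 2.1, the problem in $M_0$ for $P$ is equivalent, up to null sets, to the problem in $M$ for $Q$.

THEOREM 3.2. EXISTENCE THEOREM FOR $M$. *If $P$ contains no diamond, then $J$ attains its infimum in $M$ for every $n$, $\mu$ and integrand.*

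*Proof.* Let $\theta_q$ be a minimizing sequence and $\gamma$ the infimum. The values $\theta_q(s)$, $\theta_q(t)$ lie between $\theta_q(s\wedge t)$ and $\theta_q(s\vee t)$, so they are comparable. The closure $C_q$ of $\theta_q(R_n)$ is therefore a chain. Passing to a subsequence, let $C_q$ converge in the Hausdorff metric to a compact set $C$, which is again a chain. The compact sets $K_k=C\cup\bigcup_{q\ge k}C_q$ decrease to $C$.

Put $u(v)=\sum_j2^{-j}v^j$ and

$$F_k(t,z)=\min\{F(t,v):v\in K_k,\ u(v)=z\},\qquad 0\le z\le1,$$

with $\min\emptyset=\infty$. These functions increase with $k$, and by compactness they are lower semicontinuous in $z$.

For measurable $\varphi$, the set where $F_k[t,\varphi(t)]<c$ is the projection of a product-measurable subset of $R_n\times P$. Such a projection is measurable when $\mu$ is finite and complete and $P$ is compact metric [5, Theorem III.23].

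For $q\ge k$ we have $J_k[u\circ\theta_q]\le J[\theta_q]$. Lemma 2.4 therefore gives a measurable monotone $\varphi:R_n\to[0,1]$ with $J_k[\varphi]\le\gamma$ for all $k$. By monotone convergence, $H(t)=\sup_kF_k[t,\varphi(t)]$ has integral at most $\gamma$.

Where $H(t)<\infty$, take a cluster point $v$ of points attaining the minima $F_k[t,\varphi(t)]$. Then $v\in C$, $u(v)=\varphi(t)$, and $F(t,v)\le H(t)$.

The function $u$ is continuous and strictly increasing on the chain $C$. Let $\Theta(t)$ be the greatest $v\in C$ with $u(v)\le\varphi(t)$, or the least element of $C$ if there is none. Then $\Theta\in M$ and $F[t,\Theta(t)]\le H(t)$, so $J[\Theta]=\gamma$.

A function on $[0,1]^m$ is *submodular after reversal of* $S\subset\{1,\dots,m\}$ if it becomes submodular when $v^i$ is replaced by $1-v^i$ for each $i\in S$.

THEOREM 3.3. *If $P=[0,1]^m$ and all the functions $F(t,\cdot)$ are submodular after reversal of one fixed set $S$, then $J$ attains its infimum in $M$.*

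*Proof.* After the reversal, $M$ consists of the measurable functions whose components are nonincreasing for $i\in S$ and nondecreasing for $i\notin S$. Apply Lemma 2.4 to this class with $F_k=F$.

The *diagram* of a finite range is the graph which joins two elements when one covers the other.

THEOREM 3.4. EXISTENCE THEOREM FOR $M_0$. *If $P$ is finite and every component of its diagram is a path, possibly a single point, then $J$ attains its infimum in $M_0$.*

*Proof.* Number the elements consecutively along the paths, one path after another, and write $\preceq$ for the order of $P$. Call $i$ *rising* if $i+1$ covers $i$, and *falling* if $i$ covers $i+1$. Then $v\preceq w$ if and only if every $i\in[v,w)$ is rising and every $i\in[w,v)$ is falling.

Suppose $v\preceq w$ and $v'\preceq w'$. An integer in $[\min(v,v'),\min(w,w'))$ belongs to $[v,w)$ or to $[v',w')$, and so is rising. The same reasoning applies to the opposite interval and to maxima. Hence

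$$\min(v,v')\preceq\min(w,w'),\qquad\max(v,v')\preceq\max(w,w').$$

As $P$ is finite, $M_0$ is closed under countable numerical suprema and infima. Rescale the numbers into $[0,1]$, put $F=\infty$ at all other values, and apply Lemma 2.4 with $m=1$ and $F_k=F$.

The remaining existence theorem of [3] concerns a class $M^*$. Let $P=I$, and let $Z(\theta)$ be the closure of the set where $\theta=\pm\infty$. Then $M^*$ consists of those $\theta\in M$ whose mixed second differences, in each pair of variables, are nonnegative outside $Z(\theta)$. By [3, Lemma 3.1], every sequence in $M^*$ has a subsequence converging to some $\theta\in M^*$, except on the boundaries of the sets $\{\theta=-\infty\}$ and $\{\theta=\infty\}$.

THEOREM 3.5. EXISTENCE THEOREM FOR $M^*$. *For $P=I$ and every integrand, $J$ attains its infimum in $M^*$.*

*Proof.* Take a minimizing sequence $\theta_q$ converging to $\theta$ in the sense just described. Let $F_k=F$ where $\inf_{q\ge k}\theta_q(t)\le v\le\sup_{q\ge k}\theta_q(t)$, and $F_k=\infty$ elsewhere. Lemma 2.4 gives $\Theta\in M$ with $J[\Theta]\le\inf_{M^*}J$ and with $\liminf\theta_q\le\Theta\le\limsup\theta_q$ almost everywhere. Truncating by these two monotone functions, we may assume the inequalities everywhere.

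Thus $\Theta=\theta$ off the two boundaries, which lie in $Z(\theta)$. By monotonicity, a point where $\theta=-\infty$ is a limit of interior points of $\{\theta=-\infty\}$, and these lie on neither boundary. The same holds for $+\infty$. Hence $Z(\theta)\subset Z(\Theta)$ and $\Theta\in M^*$.

**4. Integrands generated by reversible pairs.** We work in $R_3$. For $n>3$, append zero coordinates.

Fix an irrational $\beta\in(0,1)$. Let $X$ be the set of $x\in(0,1)$ which are not of the form $a+b\beta$ with $a,b$ rational, and let $Y=X\cap(0,\frac12)$. Put

$$\sigma x=1-x,\qquad \tau x=\beta-x\pmod 1.$$

These are involutions of $X$ without fixed points, and they preserve Lebesgue measure $\lambda$. Exactly one of $x,\sigma x$ lies in $Y$. Each involution acts on the interval between a point and its image as reflection in the midpoint. Consequently:

(4.1) If $x$ lies between $y$ and $\tau y$, inclusive, and $|x-\tau x|\ge|y-\tau y|$, then $x\in\{y,\tau y\}$. The same holds for $\sigma$.

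Let $k\ge1$ and $r=2k+3$. For $x\in X$ define

$$\begin{aligned}
t_0(x)&=(\max(x,\tau x),\ -\min(x,\tau x),\ -|x-\tau x|),\\
t_1(x)&=(x,\ -x,\ -|x-\tau x|),\\
t_j(x)&=(x-\lfloor (j-1)/2\rfloor,\ -x,\ x+\lfloor j/2\rfloor),\qquad 2\le j\le r-2,\\
t_{r-1}(x)&=(x-k,\ -x,\ k+1+|x-\sigma x|),\\
t_r(x)&=(\min(x,\sigma x)-k,\ -\max(x,\sigma x),\ k+1+|x-\sigma x|).
\end{aligned}$$

The set $D$ of all these points lies on finitely many line segments.

LEMMA 4.1. *The only coincidences among these points are $t_0(x)=t_0(\tau x)$ and $t_r(x)=t_r(\sigma x)$. The order relations between distinct points of $D$ are exactly*

$$t_i(x)\le t_j(x),\qquad i\text{ odd},\quad|i-j|=1.$$

*Proof.* Put $a_j=\lfloor(j-1)/2\rfloor$. The sum of the first two coordinates of $t_j(x)$ is positive for $j=0$, is less than $-k$ for $j=r$, and equals $-a_j\in[-k,0]$ otherwise. The third coordinate is negative for $j\le1$, exceeds $k+1$ for $j\ge r-1$, and lies in $(1,k+1)$ otherwise. The assertion about coincidences follows, and the listed relations are immediate from the formulas.

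Conversely, suppose $t_i(x)\le t_j(y)$, the points being distinct.

Suppose first that $i$ or $j$ is $0$. The sums show that $j=0$, and the third coordinates show that $i\le1$. The first two coordinates place $x$ between $y$ and $\tau y$, and the third gives $|x-\tau x|\ge|y-\tau y|$. By (4.1), $t_j(y)=t_0(x)$, and so $i=1$.

Suppose next that $i$ or $j$ is $r$. In the same way $i=r$ and $j\ge r-1$. Also $y$ lies between $x$ and $\sigma x$, and $|y-\sigma y|\ge|x-\sigma x|$. By (4.1), $t_i(x)=t_r(y)$, and so $j=r-1$.

Finally let $0<i,j<r$. The first two coordinates give $y\le x$ and $a_j\le a_i-(x-y)$.

If $a_j=a_i$, then $x=y$, and the third coordinates show that $i$ is odd and $j=i+1$.

If $a_j<a_i$, then $j<i$, and the third coordinates exclude both $j=1$ and $i=r-1$. Hence $x+\lfloor i/2\rfloor\le y+\lfloor j/2\rfloor$. This forces $x=y$, $j$ even and $i=j+1$.

Let $\mu$ be the completion of

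$$\tfrac12\sum_{j=1}^{r}(\lambda\circ t_{j-1}^{-1}+\lambda\circ t_j^{-1}).\tag{4.2}$$

LEMMA 4.2. *No measurable $e:X\to\{0,1\}$ satisfies almost everywhere both*

$$e(\tau x)=e(x),\qquad e(\sigma x)=1-e(x).\tag{4.3}$$

*There are, however, Borel functions $e$ satisfying the first equation everywhere and the second outside a set of arbitrarily small measure.*

*Proof.* We have $\tau\sigma x=x+\beta\pmod1$. So (4.3) would give $f(x+\beta)=-f(x)$ for $f=(-1)^e$. Since $\exp(2\pi iN\beta)\ne-1$ for all integers $N$, every Fourier coefficient of $f$ would vanish, which is impossible.

For the second assertion, choose $N\ge1$ with $N\beta$ close to $\frac12$ modulo $1$. Let $e$ be the indicator of the set where $\cos2\pi N(x-\beta/2)>0$. The cosine is invariant under $\tau$, while $\sigma$ shifts its phase by $2\pi N\beta$, which is close to $\pi$ modulo $2\pi$.

By a *pair* we mean an ordered pair of distinct elements of $P$, called its members number $0$ and $1$. Write $(v,v')\nearrow(w,w')$ if

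$$v\le w,\qquad v'\le w',\qquad\text{and not both }\ v\le w',\ v'\le w.$$

Two pairs are *linked* if this holds in one direction or the other. Every pair is linked to itself, and links survive interchanging the members of both pairs. A pair is *reversible* if a finite sequence of links leads from $(v,v')$ to $(v',v)$.

If $(v,v')\nearrow(w,w')$, there is a continuous nondecreasing function $h$ of a single coordinate such that

$$h(v)=h(w)\ne h(v')=h(w').\tag{4.4}$$

Indeed, if $v'\not\le w$, some coordinate $l$ has $v^l\le w^l<v'^{\,l}\le w'^{\,l}$. Let $h$ be $0$ up to $w^l$ and $1$ from $v'^{\,l}$ on. The other case is symmetric.

A *penalty* for a pair $p$ is a bounded, nonnegative, lower semicontinuous function $\kappa_p$ on $P$ which vanishes exactly at the members of $p$. The distance to the set of members is a continuous penalty.

THEOREM 4.1. NONEXISTENCE THEOREM. *Let $n\ge3$. Suppose that a sequence of linked pairs reverses its first pair, and choose a penalty for each pair in it. Then there are a measure $\mu$, carried by finitely many segments, and a bounded integrand $F$ with the following properties.*

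(i) *The infimum of $J$ in $M_0$ is $0$ and is not attained.*

(ii) *Some minimizing sequence takes all its values among the members of the given pairs.*

(iii) *Each $F(t,\cdot)$ is a nonnegative combination of the penalties plus a finite sum of continuous functions of single coordinates. Only finitely many functions $F(t,\cdot)$ occur.*

*Proof.* By repeating terms, write the sequence as $p_0,\dots,p_r$, where $r=2k+3$, $k\ge1$, and $p_i\nearrow p_j$ whenever $i$ is odd and $|i-j|=1$. Here $p_r$ is $p_0$ reversed. Put $p_j(x)=p_j$ for $x\in Y$, and $p_j(x)=p_0$ for $x\notin Y$.

For each of the $r$ index pairs $(i,j)$ just mentioned, choose $h_{ij,x}$ satisfying (4.4) for $p_i(x)\nearrow p_j(x)$. Let it depend on $x$ only through whether $x\in Y$. Writing $\theta_j(x)=\theta(t_j(x))$, define

$$J[\theta]=\int_X\sum_{(i,j)}\Big\{\kappa_{p_i(x)}[\theta_i(x)]+\kappa_{p_j(x)}[\theta_j(x)]+h_{ij,x}[\theta_j(x)]-h_{ij,x}[\theta_i(x)]\Big\}\,dx.\tag{4.5}$$

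This has the form (1.1) for the measure (4.2). For $0<j<r$, let $F(t_j(x),\cdot)$ be the sum of the terms involving $\theta_j(x)$. At $t_0(x)$ add the terms belonging to $x$ and to $\tau x$, and at $t_r(x)$ add those belonging to $x$ and to $\sigma x$. Put $F=0$ off $D$. This gives (iii).

For $\theta\in M_0$, every expression in braces is nonnegative for almost all $x$. Suppose $J[\theta]=0$. Then, for almost all $x$, each $\theta_j(x)$ is a member of $p_j(x)$. By (4.4), its number $e(x)$ is the same for all $j$.

Since $t_0(x)=t_0(\tau x)$, we have $e(\tau x)=e(x)$. For $x\in Y$, the value $\theta_r(x)$ is member $1-e(x)$ of $p_0$. The equal value $\theta_r(\sigma x)$ is member $e(\sigma x)$ of $p_0$. Thus (4.3) holds almost everywhere, contrary to Lemma 4.2.

Now take $e$ from the second part of Lemma 4.2, and let $B=\{x\in Y:e(\sigma x)=e(x)\}$. For all $j$, let $\theta_j(x)$ be member $e(x)$ of $p_j(x)$ if $x\notin B$, and member $e(x)$ of $p_0$ if $x\in B$.

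These prescriptions agree at $t_0(x)=t_0(\tau x)$. They also agree at $t_r(x)=t_r(\sigma x)$, since for $x\in Y$ both give member $e(\sigma x)$ of $p_0$. By Lemma 4.1, $\theta$ is monotone on $D$. Off $D$ let it be a fixed member of $p_0$.

The expressions in braces are bounded and vanish for $x\notin B$. Since $\lambda(B)$ can be made arbitrarily small, (i) and (ii) follow.

The same configuration applies to losses in common use. The next theorem covers (1.2), Tukey's biweight, and the loss which equals $1$ whenever $\theta(t)\ne\alpha(t)$.

THEOREM 4.2. *Let $n\ge3$ and $\delta>0$. Let $\rho:[0,\infty)\to[0,1]$ be a Borel function with $\rho(0)=0$ and $\rho(z)=1$ for $z\ge\delta$. There are a measure $\mu$ on finitely many segments and a four-valued Borel function $\alpha$ such that $\int\rho(|\alpha-\theta|)\,d\mu$ has no minimum among measurable monotone $\theta:R_n\to R_2$. The same holds with values restricted to $[0,2\delta]^2$.*

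*Proof.* Take $r=5$. Adjoin to $D$ the points $t_*(x)=(x,-x,0)$, $x\in Y$, and call the resulting set $D'$. The coordinate comparisons in Lemma 4.1 show that the only new relations are $t_1(x)\le t_*(x)\le t_2(x)$.

Form a graph on $D'$ with edges $t_{j-1}(x)t_j(x)$, subdividing $t_1(x)t_2(x)$ by $t_*(x)$ when $x\in Y$. The edges fall into paths of length $11$, one from $t_0(x)$ to $t_0(\sigma x)$ for each $x\in Y$. Add to (4.2) the image of $\lambda|_Y$ under $t_*$. Then $\mu$ has total mass $11/2$, and it is obtained by giving half of the measure $dx$ of each edge to each of its ends.

Put $a=(0,0)$, $b=(2\delta,0)$, $c=(0,2\delta)$, $d=(2\delta,2\delta)$. For $x\in Y$ let $\alpha=b$ at $t_1(x)$ and $t_2(x)$, and let $\alpha=c$ at $t_*(x)$. At all other points $t_j(x)$ let $\alpha=d$ for odd $j$ and $\alpha=a$ for even $j$. Off $D'$ let $\alpha=a$.

On each edge $s\le t$, some coordinate of $\alpha(s)$ exceeds that of $\alpha(t)$ by $2\delta$. At comparable points of $D'$ not joined by an edge, the values of $\alpha$ agree.

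For monotone $\theta$, the set $A=\{t\in D':|\alpha(t)-\theta(t)|<\delta\}$ therefore contains no edge. Hence $\mu(A)\le11/4$, and the integral is at least $11/4$. Equality would require almost every edge to have exactly one end in $A$. As the paths have odd length, $e(x)=1_A(t_0(x))$ would then satisfy (4.3), which is impossible.

Conversely, take $e$ from the second part of Lemma 4.2 and form a Borel set $A$ as follows. Include $t_0(x)$ exactly when $e(x)=1$. On paths with $e(\sigma x)=1-e(x)$, include alternate vertices. On the other paths include no interior vertex.

Then $A$ contains no edge, and $\mu(A)$ is arbitrarily close to $11/4$. The restriction of $\alpha$ to $A$ is monotone. Formula (2.4), applied to $A$ in the lattice $\{a,b,c,d\}$, extends it to a monotone $\theta$. This is measurable, since the upper set generated by a Borel set is analytic. Its integral is at most $11/2-\mu(A)$. So the infimum is $11/4$, and it is not attained.

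**5. Characterization theorems.** We now combine §§3 and 4.

THEOREM 5.1. CHARACTERIZATION THEOREM FOR $M$. *Given $n$ and a range $P$, the following are equivalent.*

(i) *For every finite complete measure and every integrand, $J$ attains its infimum in $M$.*

(ii) *Either $n\le2$ or $P$ contains no diamond.*

*If* (ii) *fails, then* (i) *fails for a measure on finitely many segments and a bounded integrand continuous in $v$.*

*Proof.* Theorems 3.1 and 3.2 show that (ii) implies (i).

Let $n\ge3$, and let $b,c$ be incomparable elements between $a$ and $d$. Consecutive terms of

$$(b,c),\quad(d,c),\quad(d,a),\quad(c,a),\quad(c,b)$$

are linked. Apply Theorem 4.1 with continuous penalties. The minimizing sequence has values in the complete lattice $\{a,b,c,d\}$, so by Lemma 2.1 it may be taken in $M$. The infimum in $M$ is thus $0$, and it is not attained even in $M_0$.

For $m\ge2$ the range $I^m$ contains a diamond. So does the space of probability distributions on $[0,1]$ under stochastic order. For these ranges the restriction $n\le2$ in Theorem 3.2 of [3] is exactly the right one.

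THEOREM 5.2. CHARACTERIZATION THEOREM FOR $M_0$. *Let $P$ be finite. Then $J$ attains its infimum in $M_0$ for every finite complete measure and every integrand if and only if $n\le2$ or every component of the diagram of $P$ is a path.*

*Proof.* Sufficiency is contained in Theorems 3.1 and 3.4.

If $w$ covers $v$ and $v'\ne v,w$, then $v\le v'\le w$ is impossible, so $(v,v')\nearrow(w,v')$. Thus moving either member of a pair along an edge of the diagram, to an unoccupied vertex, is a link.

A component which is not a path contains a cycle or a vertex with three neighbors. Two members on a cycle can be interchanged by moving them around it. If $a,b,c$ are neighbors of one vertex, moves through that vertex lead from $(a,b)$ to $(c,b)$, then to $(c,a)$, then to $(b,a)$. In both cases there is a reversible pair, and Theorem 4.1 applies when $n\ge3$.

For instance, three incomparable elements with a common least element form a range for which the minimum always exists in $M$, but for $n\ge3$ need not exist in $M_0$.

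Our last theorem shows that the hypothesis of Theorem 3.3 cannot be weakened within a natural family of integrands.

THEOREM 5.3. CHARACTERIZATION THEOREM FOR INTEGRANDS. *Let $n\ge3$ and $P=[0,1]^m$, and let $g$ be bounded and lower semicontinuous on $P$. Consider the integrands*

$$F(t,v)=w(t)g(v)+\sum_{i=1}^mf_i(t,v^i),\tag{5.1}$$

*where $w\ge0$ is bounded and measurable and each $f_i$ is an integrand for the range $[0,1]$. Then $J$ attains its infimum in $M$ for every finite complete measure and every integrand (5.1) if and only if $g$ is submodular after reversal of some set of coordinates.*

*Proof.* Sufficiency follows from Theorem 3.3.

For necessity, let $\Delta_{ij}g$ denote a mixed second difference of $g$ over a rectangle with sides parallel to the axes $i\ne j$. A real function on the cube is submodular if and only if all these differences are nonpositive [16]. Join $i$ and $j$ by an *even* edge if some $\Delta_{ij}g$ is negative, and by an *odd* edge if some $\Delta_{ij}g$ is positive. Both edges may be present.

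Suppose every closed walk has an even number of odd edges. Then we can choose $S$ so that odd edges join $S$ to its complement and even edges do not. Reversal of $S$ makes every difference nonpositive. We may therefore assume that some closed walk has an odd number of odd edges.

Call a pair *allowed* if it has a penalty equal to a nonnegative multiple of $g$ plus a sum of bounded lower semicontinuous functions of single coordinates. A pair whose members differ in only one coordinate is allowed: add the distances of the $v^l$ from the values taken by the members.

Next consider a rectangle with $\Delta=\Delta_{ij}g\ne0$, and label its corners by $(\xi,\eta)\in\{0,1\}^2$. On the corners, $g$ is an affine function plus $\Delta\xi\eta$. Since $|\xi-\eta|=\xi+\eta-2\xi\eta$, adding a suitable affine function to $g$ produces the corner values

$$\tfrac12|\Delta|\,|\xi-\eta|\quad(\Delta<0),\qquad\tfrac12\Delta\,(1-|\xi-\eta|)\quad(\Delta>0).$$

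Add also a large multiple of the number of coordinates $l$ for which $v^l$ is not the $l$th coordinate of a corner. This term is lower semicontinuous, and as $g$ is bounded the result is a penalty. Hence an even edge supplies an allowed pair $(v,v')$ with $v^i<v'^{\,i}$ and $v^j<v'^{\,j}$. An odd edge supplies one with $v^i<v'^{\,i}$ and $v^j>v'^{\,j}$.

Let $\mathbf 0,\mathbf 1$ be the least and greatest elements of $P$, and let $\mathbf u_i$ be the $i$th unit vector. If $v^i<v'^{\,i}$, let $z$ be $\mathbf 1$ with its $i$th coordinate replaced by $v^i$. Then

$$(v,v')\nearrow(z,\mathbf 1),\qquad(\mathbf 0,\mathbf u_i)\nearrow(z,\mathbf 1),$$

and both $(z,\mathbf 1)$ and $(\mathbf 0,\mathbf u_i)$ are allowed.

So an even edge links $(\mathbf 0,\mathbf u_i)$ to $(\mathbf 0,\mathbf u_j)$ through allowed pairs, and an odd edge links it to $(\mathbf u_j,\mathbf 0)$. Following the closed walk reverses $(\mathbf 0,\mathbf u_i)$ through allowed pairs. Theorem 4.1 now gives an integrand of the form (5.1) with no minimum in $M_0$. By Lemma 2.1 it has none in $M$.

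For a quadratic form $g=\sum q_{ij}v^iv^j$ with $q_{ij}=q_{ji}$, the condition is that there be signs $\varepsilon_i$ with $\varepsilon_i\varepsilon_jq_{ij}\le0$ for all $i\ne j$. It always holds for $m=2$. It fails for the convex function $(v^1+v^2+v^3)^2$.
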